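# Invertible Biquadratic Tensors, Biquadratic Involutions and Their Spectral Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A biquadratic tensor is called invertible if it has an inverse that is again biquadratic. Qi, Hu and Zhang bounded from below the product of the norms of such a tensor and its inverse when at least one norm is the nuclear norm. We ask how small the product can be when both are spectral norms. For matrices it is at least one. For real $m\times n\times m\times n$ biquadratic tensors with $m\le n$, we show that it is at least $2/(m+2)$, and that the order $1/m$ is attained whenever $mn$ is even or $n\ge m^2$. In the remaining case we obtain examples with product $O(n^{-1/2})$. All these examples are their own inverses. For even $mn$, they split $\mathbb C^m\otimes\mathbb C^n$ into two orthogonal subspaces whose projections equal their partial transposes, and in each of which every unit product vector has weight $1/2+O(m^{-1/2})$. The construction also gives, in every local dimension, a dual-unitary gate whose largest overlap with a product state is within a constant factor of the least possible for a four-party state.

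## 1. Introduction

Tensors and matrices are real throughout, except in the applications to quantum states.

A tensor $\mathcal A=(a_{i_1j_1i_2j_2})\in\Re^{m\times n\times m\times n}$ has a square flattening $M(\mathcal A)$, with rows indexed by $(i_1,j_1)$ and columns by $(i_2,j_2)$. We view it as an $m\times m$ array of $n\times n$ *blocks* $A_{i_1i_2}$. Products and the identity tensor are defined by $M(\mathcal A\mathcal B)=M(\mathcal A)M(\mathcal B)$ and $M(\mathcal I)=I$. The spectral norm $\|\mathcal A\|_S$ is the maximum of $|\langle\mathcal A,\mathbf x\circ\mathbf y\circ\mathbf u\circ\mathbf v\rangle|$ over unit vectors, and the nuclear norm $\|\mathcal A\|_*$ is its dual.

**Definition 1.1.** The tensor $\mathcal A$ is *biquadratic* if $A_{ij}=A_{ji}=A_{ij}^\top$ for all $i,j$. Such tensors form the space $BQ(m,n)$. Following [13], we call $\mathcal A\in BQ(m,n)$ *invertible* if $\mathcal A\mathcal A^{-1}=\mathcal I$ for some $\mathcal A^{-1}\in BQ(m,n)$. A *biquadratic involution* is a tensor $\mathcal H\in BQ(m,n)$ with $\mathcal H^2=\mathcal I$.

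Biquadratic tensors arise in elasticity, where their M-eigenvalues decide strong ellipticity [12]. The spectral norm is the largest absolute value of an M-eigenvalue. In quantum information, their flattenings are the real observables that are invariant under partial transposition.

Qi, Hu and Zhang [13] proved that an invertible biquadratic tensor satisfies $\|\mathcal A\|_*\|\mathcal A^{-1}\|_*\ge mn$ and $\|\mathcal A\|_*\|\mathcal A^{-1}\|_S\ge1$. They also noted that the spectral norm is not submultiplicative. This leaves the third product, which is the analogue of the usual condition number. How small is
$$\kappa(m,n):=\inf\{\|\mathcal A\|_S\|\mathcal A^{-1}\|_S:\ \mathcal A\in BQ(m,n)\text{ is invertible}\}\,?$$
We prove that there is an absolute constant $c$ such that, for $m\le n$,
$$\frac{2}{m+2}\le\kappa(m,n)\le\frac cm\qquad\text{if $mn$ is even or $n\ge m^2$.}\tag{1}$$
If $mn$ is odd and $n<m^2$, the lower bound still holds, but our upper bound is only $c/\sqrt n$.

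The difficulty is that the tensor and its inverse must both be exactly biquadratic. Random tensors, including partially symmetric ones, are known to have nearly the smallest possible spectral norm for their Frobenius norm [7, 9]. But for $m,n\ge2$, a generic biquadratic tensor has no biquadratic inverse. Involutions leave little room as well. The symmetric orthogonal matrices of order $mn$ have at most $m^2n^2/4$ parameters, and biquadratic symmetry imposes $\binom m2\binom n2$ equations on them.

We are not aware of earlier work on $\kappa(m,n)$. The closest constructions come from quantum information. A real unextendible product basis [2] gives a biquadratic involution with no product vector in one eigenspace. The other eigenspace is spanned by product vectors, so the spectral norm is $1$. Aubrun and Lancien [1] and Mele and Lami [11] constructed pairs of states that local measurements can hardly distinguish, and we compare these with ours in Section 6. Unitary matrices with unitary partial transpose are studied as biunitaries and, after a swap, as dual-unitary gates [3, 14]. We use standard ways of composing them. Our contribution is to control the spectral norm up to a constant factor while keeping the symmetries exact.

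Section 2 contains the lower bounds, and Section 3 three estimates for random orthogonal matrices. In Section 4 we construct orthogonal tensors that have small norm and one of the two biquadratic symmetries. In Section 5 we add the second symmetry and prove (1). Section 6 gives consequences, and Section 7 states what remains open.

For a matrix, $\|\cdot\|_S$ is the operator norm. The Euclidean norm of any array is $\|\cdot\|_2$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. The inequality $m\le n$ is assumed only where stated. For $\mathcal U\in\Re^{m\times n\times m\times n}$ and $Z\in\Re^{m\times m}$, put $\mathcal U[Z]=\sum_{i,j}z_{ij}U_{ij}$. Then
$$\|\mathcal U\|_S=\max_{\|\mathbf x\|_2=\|\mathbf u\|_2=1}\|\mathcal U[\mathbf x\mathbf u^\top]\|_S\ \le\ \|\mathcal U\|_T:=\max_{\|Z\|_2=1}\|\mathcal U[Z]\|_S .$$
Thus $\|\mathcal U\|_T$ is the spectral norm of the third order tensor obtained by merging the first and third indices.

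## 2. Lower Bounds for a Biquadratic Tensor and Its Inverse

It is stated in [13] that $BQ(m,n)$ is closed under products. This fails already for $m=n=2$, although the two inequalities quoted above are correct. Let
$$E=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad D=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad A=E\otimes E,\quad B=D\otimes D.$$
Then $A$ and $B$ are flattenings of biquadratic tensors. The product $AB=ED\otimes ED$ is not, since $ED$ is skew-symmetric. Neither is $(I+A+B)^{-1}=(I+A+B-2AB)/3$. So invertibility in Definition 1.1 is stronger than nonsingularity of the flattening.

**Theorem 2.1.** *Every invertible $\mathcal A\in BQ(m,n)$ satisfies*
$$\|\mathcal A\|_*\|\mathcal A^{-1}\|_*\ge m^2n^2,\qquad \|\mathcal A\|_*\|\mathcal A^{-1}\|_S\ge mn,\qquad \|\mathcal A\|_S\|\mathcal A^{-1}\|_S\ge\frac2{m+2}.$$
*The first two bounds are attained by $\mathcal I$.*

**Proof.** By [13, Theorem 5.2], $\|\mathcal A\|_*$ is at least the sum of the singular values of $M(\mathcal A)$, and $\|\mathcal I\|_*=mn$. The first bound now follows from the Cauchy–Schwarz inequality. Since $M(\mathcal A)$ is symmetric, $\langle\mathcal A,\mathcal A^{-1}\rangle=mn$. This gives the second bound by duality, and also $\|\mathcal A\|_2\|\mathcal A^{-1}\|_2\ge mn$.

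Let $\mathbf x$ be uniform on the unit sphere of $\Re^m$. Its fourth moments and the symmetry $A_{ij}=A_{ji}$ give
$$n\|\mathcal A\|_S^2\ge\mathbb E\|\mathcal A[\mathbf x\mathbf x^\top]\|_2^2=\frac{2\|\mathcal A\|_2^2+\|\sum_iA_{ii}\|_2^2}{m(m+2)}\ge\frac{2\|\mathcal A\|_2^2}{m(m+2)}.$$
Multiplying by the same inequality for $\mathcal A^{-1}$ proves the third bound. $\square$

## 3. Estimates for Random Orthogonal Matrices

A *Gaussian matrix* of order $d$ will mean a matrix $G$ with independent $N(0,1/d)$ entries. It satisfies $\mathbb P(\|G\|_S>2+s)\le e^{-ds^2/2}$ for $s\ge0$ [5]. Integrating gives $\mathbb E(\|G\|_S-2)_+^{2d}\le(2/d)^dd!\le2^d$, and hence
$$\mathbb E\|G\|_S^{2d}\le4^{2d}.\tag{2}$$
We use the standard fact that the unit sphere of $\Re^N$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^N$ points.

The first lemma is a comparison principle of Marcus and Pisier [10]. The second is a variant of the estimates of Haagerup and Thorbjørnsen [6] for Gaussian matrices with matrix coefficients. We prove the forms we need.

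**Lemma 3.1.** *Let $Q_1,\dots,Q_q$ be independent Haar orthogonal matrices and $G_1,\dots,G_q$ independent Gaussian matrices, all of order $d$. For every seminorm $\nu$ and every $p\ge1$,*
$$\mathbb E\,\nu(Q_1,\dots,Q_q)^p\le3^{p/2}\,\mathbb E\,\nu(G_1,\dots,G_q)^p.$$

**Proof.** In the polar decomposition $G_i=Q_i|G_i|$, the factor $Q_i$ is Haar distributed and independent of $|G_i|$. Also $\mathbb E|G_i|=\theta I$ by invariance. We have $d^{-1}\mathbb E\operatorname{tr}|G_i|^2=1$ and $d^{-1}\mathbb E\operatorname{tr}|G_i|^4=2+1/d\le3$. Hölder's inequality gives $\theta\ge3^{-1/2}$. Now apply Jensen's inequality conditionally on the $Q_i$. $\square$

**Lemma 3.2.** *Let $d\ge q^7$. There are orthogonal matrices $O_i^{(a)}$ of order $d$, for $1\le i\le q$ and $0\le a\le6$, such that every array $z$ satisfies*
$$\Big\|\sum z_{i_0\cdots i_6}\,O^{(0)}_{i_0}\otimes\cdots\otimes O^{(6)}_{i_6}\Big\|_S\lesssim\|z\|_2.$$
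*The same bound holds for any subset of the seven factors.*

**Proof.** We add one factor at a time, starting from the empty product. Let $t\le7$, and suppose that the products $O_\beta$ of $t-1$ factors satisfy the bound with constant $K$. Fix a unit array $z=(z_{\beta i})$ and put $B_i=\sum_\beta z_{\beta i}O_\beta$. Then $\sum_i\|B_i\|_S^2\le K^2$. With independent Gaussian matrices $G_i$, let
$$X=\sum_iB_i\otimes G_i,\qquad Y=\sum_i\|B_i\|_S\,G_i.$$
Expand $\mathbb E\operatorname{tr}(XX^\top)^d$. Each factor $\mathbb E\operatorname{tr}(G_{i_1}G_{i_2}^\top\cdots G_{i_{2d}}^\top)$ is nonnegative, being a sum of moments of independent centered Gaussian variables. Also
$$|\operatorname{tr}(B_{i_1}B_{i_2}^\top\cdots B_{i_{2d}}^\top)|\le d^{t-1}\prod_l\|B_{i_l}\|_S.$$
The matrix $Y$ is a Gaussian matrix multiplied by a number at most $K$. So (2) gives
$$\mathbb E\|X\|_S^{2d}\le d^{t-1}\,\mathbb E\operatorname{tr}(YY^\top)^d\le d^t(4K)^{2d}.$$
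By Lemma 3.1, $\mathbb E\|\sum_iB_i\otimes Q_i\|_S^{2d}\le d^t(7K)^{2d}$.

Sum this over a $1/2$-net of unit arrays $z$, with at most $5^{q^t}\le5^d$ points. For some choice of the $Q_i$, the norm is at most $7K(5^dd^t)^{1/(2d)}\lesssim K$ on the whole net. It is then at most twice this on the sphere, which completes the step.

For a subset of the factors, take $z$ supported where the other indices equal $1$. Tensoring with a fixed orthogonal matrix does not change the norm. $\square$

Let $\mathcal U\in\Re^{p\times n\times p\times n}$, $\mathcal V\in\Re^{q\times n\times q\times n}$ and $W\in\Re^{n\times n}$. Define the composition $\mathcal U\diamond_W\mathcal V\in\Re^{pq\times n\times pq\times n}$ by its blocks
$$(\mathcal U\diamond_W\mathcal V)_{(i,i'),(j,j')}=U_{ij}WV_{i'j'}.$$
The next lemma is the reason for introducing $\|\cdot\|_T$.

**Lemma 3.3.** *If $W$ is Haar orthogonal, then*
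$$\mathbb E\|\mathcal U\diamond_W\mathcal V\|_T\lesssim\sqrt{1+\frac{p^2q^2}{n}}\;\|\mathcal U\|_T\|\mathcal V\|_T,\qquad
\mathbb E\|\mathcal U\diamond_W\mathcal V\|_S\lesssim\sqrt{1+\frac{pq}{n}}\;\|\mathcal U\|_T\|\mathcal V\|_T.$$

**Proof.** By Lemma 3.1 we may replace $W$ by a Gaussian matrix $G$. Fix $Z,\mathbf y,\mathbf v$ of Euclidean norm one. Let $L$ have the $p^2$ columns $U_{ij}^\top\mathbf y$, and let $R$ have the $q^2$ columns $V_{i'j'}\mathbf v$. By definition, $\|L\|_S\le\|\mathcal U\|_T$ and $\|R\|_S\le\|\mathcal V\|_T$. Rearrange $Z$ as a matrix $\tilde Z$ with rows $(i,j)$ and columns $(i',j')$. Then
$$\mathbf y^\top(\mathcal U\diamond_G\mathcal V)[Z]\,\mathbf v=\langle G,L\tilde ZR^\top\rangle.$$
This is a centered Gaussian variable of variance at most $\omega^2:=\|\mathcal U\|_T^2\|\mathcal V\|_T^2/n$.

The norm of a multilinear form in at most four arguments is at most twice its maximum modulus on a product of $1/8$-nets. If the arguments have total dimension $N$, this is a maximum of at most $17^N$ Gaussian variables, and its expectation is $\lesssim\omega\sqrt N$. For $\|\cdot\|_T$ we have $N=p^2q^2+2n$. For $\|\cdot\|_S$ we put $Z=\mathbf x\mathbf u^\top$, and $N=2pq+2n$. $\square$

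## 4. Half-Symmetric Orthogonal Tensors

**Definition 4.1.** Let $HO(m,n)$ be the set of $\mathcal U\in\Re^{m\times n\times m\times n}$ such that $M(\mathcal U)$ is orthogonal and $U_{ij}=U_{ji}$ for all $i,j$. The blocks themselves need not be symmetric. Let $\sigma(m,n)$ and $\tau(m,n)$ be the minima of $\|\cdot\|_S$ and $\|\cdot\|_T$ on $HO(m,n)$.

**Theorem 4.2.** *For all positive integers $m$ and $n$:*

*(a) if $m^2\le n$, then $\tau(m,n)\lesssim m^{-1/2}$;*

*(b) $\sigma(m,n)\lesssim\min\{m,n\}^{-1/2}$.*

We will prove (a) first when $m$ is a small power of $n$, and then enlarge $m$ by a bounded number of compositions. The identity tensor gives $\sigma(m,n)\le1$ and $\tau(m,n)\le\sqrt m$, so bounded values of $m$ need no argument.

If $\mathcal U\in HO(p,n)$, $\mathcal V\in HO(q,n)$ and $W$ is orthogonal, then $\mathcal U\diamond_W\mathcal V\in HO(pq,n)$. The symmetry is clear. The flattening is the product of $M(\mathcal U)$, $W$ and $M(\mathcal V)$, each acting on the appropriate factors of $\Re^p\otimes\Re^q\otimes\Re^n$, so it is orthogonal.

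There are also two direct sums. The blocks $U_{ij}\oplus V_{ij}$ give a tensor whose value at $Z$ is $\mathcal U[Z]\oplus\mathcal V[Z]$. The flattening $M(\mathcal U)\oplus M(\mathcal V)$ gives a tensor whose value at $Z$ is $\mathcal U[Z_1]+\mathcal V[Z_2]$, where $Z_1,Z_2$ are the diagonal blocks of $Z$. Using the Cauchy–Schwarz inequality when $Z=\mathbf x\mathbf u^\top$, we get
$$\begin{aligned}
\sigma(m,n_1+n_2)&\le\max_l\sigma(m,n_l),&\qquad \tau(m,n_1+n_2)&\le\max_l\tau(m,n_l),\\
\sigma(m_1+m_2,n)&\le\max_l\sigma(m_l,n),&\qquad \tau(m_1+m_2,n)&\le\tau(m_1,n)+\tau(m_2,n).
\end{aligned}\tag{3}$$

Three lemmas precede the proof of the theorem. The first removes divisibility restrictions.

**Lemma 4.3.**

*(i) Every integer $m\ge32$ is a sum of at most four integers, each congruent to $1$ modulo $4$ and at least $m/8$.*

*(ii) Every integer $m\ge256$ equals $p_1q_1+p_2q_2+p_3q_3$ for some integers $p_l,q_l\in[\sqrt m/3,\sqrt m]$.*

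*(iii) For integers $m\ge N\ge1$, the number $m$ is a sum of integers in $[N/3,N]$.*

**Proof.** (i) Take $l\in\{1,2,3,4\}$ with $l\equiv m\pmod 4$. Split $(m-l)/4$ into $l$ integers $k_i$ that differ by at most one. Then $4k_i+1\ge m/l-4\ge m/8$.

(ii) Put $a=\lfloor\sqrt m/2\rfloor\ge8$ and write $m=ba+r$ with $0\le r<a$. Then $4a\le b\le4a+8$, and
$$m=(a+1)(a+r)+ae,\qquad e=b-a-r-1\in[2a,4a].$$
Split $e$ into two integers in $[a,2a]$. All factors now lie in $[a,2a]\subset[\sqrt m/3,\sqrt m]$.

(iii) Split $m$ into $\lceil m/N\rceil$ integers that differ by at most one. Each lies between $\max\{1,\lfloor N/2\rfloor\}$ and $N$. $\square$

The next proof uses a chain of $2\times2$ blocks, an idea from constructions of sums of projections and tight fusion frames [4, 8].

**Lemma 4.4.** *Let $k\ge1$. There are a symmetric orthogonal matrix $S$ of order $4k+1$ and a partition of its indices into sets $J_0,J_1,J_2,J_3$, of sizes $k,k+1,k,k$, such that the corresponding diagonal blocks are*
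$$S_{00}=\tfrac1kI,\qquad S_{11}=0,\qquad S_{22}=0,\qquad S_{33}=0.$$

**Proof.** Let $\alpha,\beta>0$ and let $\mathbf u,\mathbf v\in\Re^2$ be unit vectors. As the angle between them varies, the eigenvalue gap of $\alpha\mathbf u\mathbf u^\top+\beta\mathbf v\mathbf v^\top$ takes all values in $[|\alpha-\beta|,\alpha+\beta]$. So every positive semidefinite $2\times2$ matrix with trace $\alpha+\beta$ and gap at least $|\alpha-\beta|$ has this form.

Let $\Lambda$ be diagonal of order $2k+1$, with entries
$$\lambda_{2j+1}=2-\frac jk\quad(0\le j\le k),\qquad\lambda_{2j}=\frac{j-1}k\quad(1\le j\le k).$$
On each coordinate plane $(2j-1,2j)$ it has trace $2$, and its last entry is $1$. Taking $\alpha=\beta=1$ in each plane gives $\Lambda=\Phi_1\Phi_1^\top+\Phi_2\Phi_2^\top$, with $\Phi_1^\top\Phi_1=I_{k+1}$ and $\Phi_2^\top\Phi_2=I_k$.

The first entry of $2I-\Lambda$ is zero. On each plane $(2j,2j+1)$ it has trace $2+1/k$ and gap $2-(2j-1)/k\ge1/k$. Taking $\alpha=1+1/k$ and $\beta=1$ gives $2I-\Lambda=\Phi_0\Phi_0^\top+\Phi_3\Phi_3^\top$, with $\Phi_0^\top\Phi_0=(1+1/k)I_k$ and $\Phi_3^\top\Phi_3=I_k$.

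The matrix $\Phi=(\Phi_0\ \Phi_1\ \Phi_2\ \Phi_3)$ satisfies $\Phi\Phi^\top=2I$. Hence $S=\Phi^\top\Phi-I$ satisfies $S^2=I$, and it has the required diagonal blocks. $\square$

**Lemma 4.5.** *If $m^{128}\le n$, then $\tau(m,n)\lesssim m^{-1/2}$.*

**Proof.** Suppose first that $m=4k+1$ with $k\ge1$, and that $n=d^7$ with $d\ge m^7$. Take $S=(s_{\alpha\beta})$ from Lemma 4.4, and the matrices $O_i^{(a)}$ from Lemma 3.2 with $q=m$.

Write $\Re^n=(\Re^d)^{\otimes7}$, with factors numbered $0,\dots,6$. For $i\in J_a$, let $P_i$ act as $O_i^{(a)}$ on factor $a$. Let $R_i$ act as $O_i^{(a+3)}$ on factor $a+3$ if $a\ge1$, and put $R_i=I$ if $a=0$.

Let $F=(f_{i\alpha})=I_k\oplus F_1\oplus F_2\oplus F_3$, where $F_a$ is orthogonal of order $N=|J_a|$ with entries of modulus at most $\sqrt{2/k}$. The Hartley matrix, with entries $N^{-1/2}(\cos+\sin)(2\pi ij/N)$, has this property. Define
$$U_{ij}=\sum_{\alpha,\beta}f_{i\alpha}s_{\alpha\beta}f_{j\beta}\,P_iR_\alpha R_\beta P_j.\tag{4}$$
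With $P=\bigoplus_iP_i$ and $R=\bigoplus_iR_i$, this says
$$M(\mathcal U)=P(F\otimes I)R(S\otimes I)R(F^\top\otimes I)P.$$
So $M(\mathcal U)$ is orthogonal.

Let $i\in J_a$ and $j\in J_b$. Only $\alpha\in J_a$ and $\beta\in J_b$ contribute to (4). If $a\ne b$, the matrices in each product act on different tensor factors and commute, so $U_{ij}=U_{ji}$. If $a=b\ge1$, then $U_{ij}=0$. If $a=b=0$, then $U_{ij}=\delta_{ij}P_i^2/k$. Thus $\mathcal U\in HO(m,n)$.

Let $\|Z\|_2=1$, and split $\mathcal U[Z]$ according to the pair $(a,b)$. The pair $(0,0)$ contributes norm at most $k^{-1}\sum_{i\in J_0}|z_{ii}|\le k^{-1/2}$. For distinct $a,b\ge1$, the coefficients of the products $P_iR_\alpha R_\beta P_j$ have sum of squares
$$\sum z_{ij}^2f_{i\alpha}^2s_{\alpha\beta}^2f_{j\beta}^2\le\frac4{k^2}\|S_{ab}\|_2^2\le\frac4k.$$
For $a=0$ and $b\ge1$, the coefficients of the products $P_iR_\beta P_j$ have sum of squares $\sum z_{ij}^2s_{i\beta}^2f_{j\beta}^2\le2/k$. The case $b=0$, $a\ge1$ is the same. By Lemma 3.2, each of these twelve pairs contributes $\lesssim k^{-1/2}$. Hence $\tau(m,d^7)\lesssim m^{-1/2}$.

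Now take $d=m^7$. Every $n\ge m^{128}$ exceeds $d^7(d+1)^7$, so it is a nonnegative integer combination of the coprime numbers $d^7$ and $(d+1)^7$. By (3), the lemma holds for $m\equiv1\pmod4$. Lemma 4.3(i) and (3) give it for all $m$. $\square$

**Proof of Theorem 4.2.** Let $T(\gamma)$ be the statement that $\tau(m,n)\lesssim m^{-1/2}$ whenever $m^\gamma\le n$. Lemma 4.5 is $T(128)$. We claim that $T(2\gamma)$ implies $T(\gamma)$ for $\gamma\ge2$.

Let $m\ge256$ and $m^\gamma\le n$. Write $m=\sum_lp_lq_l$ as in Lemma 4.3(ii). Then $p_l^{2\gamma}$, $q_l^{2\gamma}$ and $p_l^2q_l^2$ are all at most $n$. By (3), Lemma 3.3 and $T(2\gamma)$,
$$\tau(m,n)\le\sum_{l=1}^3\tau(p_lq_l,n)\lesssim\sum_{l=1}^3\tau(p_l,n)\tau(q_l,n)\lesssim m^{-1/2}.$$
This proves the claim. Six applications give $T(2)$, which is (a).

For (b), let $256\le m\le n$ and use the same decomposition. Now $p_l^2$, $q_l^2$ and $p_lq_l$ are at most $n$. By (3), the second estimate of Lemma 3.3, and (a),
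$$\sigma(m,n)\le\max_l\sigma(p_lq_l,n)\lesssim\max_l\tau(p_l,n)\tau(q_l,n)\lesssim m^{-1/2}.$$
If $m>n$, split $m$ into parts in $[n/3,n]$ by Lemma 4.3(iii), and apply (3). $\square$

## 5. Biquadratic Involutions with Small Spectral Norm

**Theorem 5.1.** *Let $m\le n$.*

*(a) If $mn$ is even, there is a biquadratic involution $\mathcal H\in BQ(m,n)$ with $\operatorname{tr}M(\mathcal H)=0$ and $\|\mathcal H\|_S\lesssim m^{-1/2}$.*

*(b) In all cases, there is a biquadratic involution $\mathcal H\in BQ(m,n)$ with $\|\mathcal H\|_S\lesssim\max\{m^{-1/2},n^{-1/4}\}$.*

**Proof.** Exchanging the factors of $\Re^m\otimes\Re^n$ preserves biquadratic involutions, traces and spectral norms. We therefore drop the assumption $m\le n$ during the proof.

(a) We may suppose that $n$ is even. Take $\mathcal U\in HO(m,n/2)$ from Theorem 4.2(b), and put
$$H_{ij}=\begin{pmatrix}0&U_{ij}\\U_{ij}^\top&0\end{pmatrix}.$$
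Then $\mathcal H$ is biquadratic, and $\|\mathcal H\|_S=\|\mathcal U\|_S\lesssim\min\{m,n\}^{-1/2}$. Since $U_{ij}^\top=U_{ji}^\top$, a permutation of the coordinates turns $M(\mathcal H)$ into
$$\begin{pmatrix}0&M(\mathcal U)\\M(\mathcal U)^\top&0\end{pmatrix}.$$
This matrix has square $I$ and trace zero.

(b) Let $\eta(m,n)\le1$ be the least spectral norm of a biquadratic involution. Both direct sums preserve biquadratic involutions, so $\eta$ satisfies the same inequalities (3) as $\sigma$. It suffices to prove, for all $m$ and $n$, that
$$\eta(m,n)\lesssim\max\{m^{-1/4},n^{-1/2}\}.\tag{5}$$

Suppose first that $n=4k+1$ and $m=q_0q_1q_2q_3$, with $q_a^2\le k$ for each $a$. Take $S$ and $J_a$ from Lemma 4.4, and put $n_a=|J_a|$. By Theorem 4.2(a), there are $\mathcal U^a\in HO(q_a,n_a)$ with $\|\mathcal U^a\|_T\lesssim q_a^{-1/2}$. Write
$$\Re^m\otimes\Re^n=\bigoplus_{a=0}^3\ \Re^{q_0}\otimes\Re^{q_1}\otimes\Re^{q_2}\otimes\Re^{q_3}\otimes\Re^{n_a}.$$
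On the $a$th summand, let $Q$ act as $M(\mathcal U^a)$ on $\Re^{q_a}\otimes\Re^{n_a}$ and as the identity on the other factors. Let $W=\bigoplus_aW_a$, where the $W_a$ are independent Haar orthogonal matrices of orders $n_a$. Define $\mathcal H$ by
$$M(\mathcal H)=Q\,(I_m\otimes WSW^\top)\,Q^\top.$$
This matrix is symmetric and orthogonal.

Let $\mathcal H^{ab}$ be the part of $\mathcal H$ with second index in $J_a$ and fourth index in $J_b$. Then $\mathcal H^{00}$ is $1/k$ times an identity tensor, and $\mathcal H^{aa}=0$ for $a\ge1$. For $a\ne b$, the block with multi-indices $\mathbf i=(i_0,\dots,i_3)$ and $\mathbf j=(j_0,\dots,j_3)$ is
$$H^{ab}_{\mathbf i\mathbf j}=\Big(\prod_{l\ne a,b}\delta_{i_lj_l}\Big)\,U^a_{i_aj_a}W_aS_{ab}W_b^\top(U^b_{j_bi_b})^\top.\tag{6}$$
This is unchanged when $\mathbf i$ and $\mathbf j$ are exchanged. Since $M(\mathcal H)$ is also symmetric, $\mathcal H$ is a biquadratic involution.

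The parts $\mathcal H^{ab}$ and $\mathcal H^{ba}$ have equal spectral norms, so in estimating them we may assume $n_a\ge n_b$. Condition on $W_b$. Let $\mathcal V$ have the blocks $S_{ab}W_b^\top(U^b_{ij})^\top$, made square by adding a zero column if necessary. Then $\|\mathcal V\|_T\le\|\mathcal U^b\|_T$.

For unit $\mathbf x,\mathbf u\in\Re^m$, let $\mathbf x_\gamma,\mathbf u_\gamma\in\Re^{q_aq_b}$ be the slices obtained by fixing the two indices other than $a,b$. By (6), apart from the added zero column,
$$\mathcal H^{ab}[\mathbf x\mathbf u^\top]=\sum_\gamma(\mathcal U^a\diamond_{W_a}\mathcal V)[\mathbf x_\gamma\mathbf u_\gamma^\top].$$
We have $\sum_\gamma\|\mathbf x_\gamma\|_2\|\mathbf u_\gamma\|_2\le1$ and $q_aq_b\le n_a$. Lemma 3.3 therefore gives $\mathbb E\|\mathcal H^{ab}\|_S\lesssim(q_aq_b)^{-1/2}$. Summing over the parts yields
$$\eta(q_0q_1q_2q_3,\,4k+1)\lesssim1/\min_aq_a.\tag{7}$$

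Next let $n=4k+1$, and let $m\le k^2$ be larger than a suitable absolute constant. Applying Lemma 4.3(ii) twice writes $m$ as a sum of products of four integers in $[m^{1/4}/6,m^{1/4}]$. Direct sums and (7) give $\eta(m,n)\lesssim m^{-1/4}$. This bound is trivial for bounded $m$. If $m>k^2$, split $m$ into parts in $[k^2/3,k^2]$ to get $\eta(m,n)\lesssim k^{-1/2}$. So (5) holds for $n\equiv1\pmod4$, and Lemma 4.3(i) extends it to all $n$. $\square$

A biquadratic involution is invertible, with $\|\mathcal H\|_S\|\mathcal H^{-1}\|_S=\|\mathcal H\|_S^2$. Theorems 2.1 and 5.1 therefore give our main result.

**Theorem 5.2.** *There is an absolute constant $c$ such that, for all $m\le n$,*
$$\frac2{m+2}\le\kappa(m,n)\le\begin{cases}c/m,&\text{if $mn$ is even or $n\ge m^2$,}\\[2pt] c/\sqrt n,&\text{otherwise.}\end{cases}$$

## 6. Definite Tensors, Entangled Subspaces and Dual-Unitary Gates

A biquadratic tensor is *positive definite* if $\langle\mathcal A,\mathbf x\circ\mathbf y\circ\mathbf x\circ\mathbf y\rangle>0$ for all unit $\mathbf x,\mathbf y$. This is the strong ellipticity condition. Imposing it on $\mathcal A$ does not change the order in (1).

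**Corollary 6.1.** *Let $m\le n$, with $mn$ even or $n\ge m^2$. If $m$ exceeds an absolute constant, there is a positive definite invertible $\mathcal A\in BQ(m,n)$ such that $\mathcal A^{-1}$ is negative definite and $\|\mathcal A\|_S\|\mathcal A^{-1}\|_S\lesssim1/m$.*

**Proof.** Take $\mathcal H$ from Theorem 5.1 and put $\varepsilon=2\|\mathcal H\|_S$. For large $m$ we have $\varepsilon\le1/2$. The tensor $\mathcal A=\mathcal H+\varepsilon\mathcal I$ is positive definite, and its inverse $(\mathcal H-\varepsilon\mathcal I)/(1-\varepsilon^2)$ is negative definite. Both have spectral norm at most $2\varepsilon$. $\square$

**Corollary 6.2.** *Let $m\le n$ with $mn$ even. There are orthogonal projections $P_+,P_-$ on $\mathbb C^m\otimes\mathbb C^n$, of rank $mn/2$ and with sum $I$, such that each equals its partial transpose and*
$$\Big|\,\|P_\pm(\mathbf x\otimes\mathbf y)\|_2^2-\tfrac12\Big|\lesssim m^{-1/2}$$
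*for all complex unit vectors $\mathbf x,\mathbf y$.*

**Proof.** Put $P_\pm=(I\pm M(\mathcal H))/2$, with $\mathcal H$ from Theorem 5.1(a). The two symmetries of $\mathcal H$ give
$$(\mathbf x\otimes\mathbf y)^*M(\mathcal H)(\mathbf x\otimes\mathbf y)=\big\langle\mathcal H[\operatorname{Re}(\mathbf x\mathbf x^*)],\operatorname{Re}(\mathbf y\mathbf y^*)\big\rangle.$$
Both real parts are convex combinations of real rank-one projections. So this number has modulus at most $\|\mathcal H\|_S$. $\square$

Consider the states $\rho_\pm=2P_\pm/(mn)$, given with equal probability. They have positive partial transpose (PPT), and the PPT measurement $\{P_+,P_-\}$ distinguishes them without error. A measurement $\{E,I-E\}$ with $E$ separable succeeds with probability only
$$\frac12+\frac{\operatorname{tr}(EM(\mathcal H))}{mn}\le\frac12+\|\mathcal H\|_S=\frac12+O(m^{-1/2}).$$
For the random states of [1, Theorem 2], where $m=n$, the separable bias has this order too, but the PPT bias is only bounded below by a constant. The states of [11] are exactly orthogonal and invariant under partial transposition, and reach bias $\varepsilon$ in local dimension $O(\varepsilon^{-10})$. Ours need dimension $O(\varepsilon^{-2})$. The states of [11] are also separable, which ours are not for large $m$.

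A unitary matrix on $\mathbb C^n\otimes\mathbb C^n$ is *dual-unitary* if its product with the swap has a unitary partial transpose [3]. Its entries, divided by $n$, form a unit vector in $(\mathbb C^n)^{\otimes4}$. Every unit vector in this space has overlap at least $n^{-3/2}$ with some unit product vector, because one of its $n^3$ fibers has at least that norm.

**Corollary 6.3.** *For every $n$ there is a real dual-unitary gate on $\mathbb C^n\otimes\mathbb C^n$ whose four-party state has overlap $\lesssim n^{-3/2}$ with every unit product vector.*

**Proof.** Take $\mathcal U\in HO(n,n)$ from Theorem 4.2(b). The matrix $M(\mathcal U)$ equals its partial transpose on the first factor, so its product with the swap is dual-unitary. The swap only permutes the four parties. Splitting four complex unit vectors into real and imaginary parts bounds the overlap by $4\|\mathcal U\|_S/n\lesssim n^{-3/2}$. $\square$

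## 7. Final Remarks

We have not determined the order of $\kappa(m,n)$ when $m$ and $n$ are both odd and $m\le n<m^2$. The loss in our argument is visible in (6), where each part of $\mathcal H$ uses only two of the four tensor factors. Theorem 4.2(b) shows that parity is no obstruction when only one symmetry is required.

Our absolute constants are very large, and the involutions are obtained by random choices. It would be interesting to find explicit examples, and to decide whether the constant $2$ in the lower bound is asymptotically sharp.
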